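\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}

\title{Limits of MMS Approximation for Truthful Non-Bossy and for Ordinal Mechanisms Under Additive Leveled Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents with additive leveled valuations over $m$ goods, where $k=\lfloor m/n\rfloor\ge2$. Afshinmehr, Kazemi and Mehlhorn showed that a truthful, non-bossy and ordinal mechanism finds an allocation that is EFX and $\frac{k}{k+1}$-MMS. We ask how far this ratio can be improved.

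For every $n\ge2$ and $m=kn$, we prove that no deterministic truthful non-bossy mechanism guarantees more than $1-\frac1{2k}$. We assume neither neutrality nor Pareto optimality, and for $n=2$ we do not assume non-bossiness. Whenever $n=2$ or $n\ge1+\log_2k$, a truthful, non-bossy and ordinal EFX mechanism attains this bound. For deterministic ordinal mechanisms that need not be truthful, the optimal ratio for $m=kn$, $k\ge3$ and $n\ge4$ is exactly $1-\frac1{4k}$, and it too can be attained together with EFX.
\end{abstract}

\section{Introduction}

A rule for dividing indivisible goods should be fair, should give the agents no reason to lie, and should ask them for little information. Two standard measures of fairness are the \emph{maximin share (MMS)}~\cite{Bud} and \emph{envy-freeness up to any good (EFX)}~\cite{CKM}. For general additive valuations, these goals conflict sharply. Already for two agents, a deterministic truthful mechanism that allocates all goods secures only an $O(1/m)$ fraction of the maximin share~\cite{ABCM}.

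The conflict is much milder for \emph{leveled} valuations, under which a larger bundle is always better than a smaller one. Christodoulou and Christoforidis~\cite{CC} showed that a serial dictatorship with nearly equal quotas is truthful, non-bossy and EFX on this domain. Afshinmehr, Kazemi and Mehlhorn~\cite{AKM} proved that it is $\frac{k}{k+1}$-MMS for additive leveled valuations, where $k=\lfloor m/n\rfloor$. The mechanism is also ordinal, as it uses only the agents' rankings of single goods.

This note asks how much of the loss $\frac1{k+1}$ is caused by these properties, and how much by the particular mechanism.

\subsection{Our Contribution}

All mechanisms are deterministic, and $k\ge2$ throughout. For $m=kn$ we obtain the following exact ratios.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Mechanisms & Best MMS ratio & No better for & Attained with EFX for\\
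\hline
Serial dictatorship & $1-\frac1{k+1}$ & $n\ge k$ & all $n$~\cite{AKM}\\
Truthful and non-bossy & $1-\frac1{2k}$ & all $n\ge2$ & $n=2$ or $n\ge1+\log_2k$\\
Ordinal, $k\ge3$ & $1-\frac1{4k}$ & all $n\ge2$ & $n\ge4$\\
\hline
\end{tabular}
\end{center}

The ratios in the last two rows are also attained whenever $n$ does not divide $m$.

Our main result is the impossibility in the second row (Theorem~\ref{thm:lower}). It rests on a structural fact (Theorem~\ref{thm:structure}): if a truthful non-bossy mechanism always gives each agent $k$ goods, then for some reports of the others, some agent can neither avoid one good nor obtain another. The proof does not need a characterization of these mechanisms.

For two agents the impossibility covers all truthful mechanisms. Hence no truthful guarantee that depends on $k$ alone can exceed $1-\frac1{2k}$, and we show that this is the exact answer for $k\le8$. For instance, when $k=2$ the ratio $2/3$ of~\cite{AKM} can be raised truthfully to $3/4$ and no further.

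\subsection{Related Work}

\textbf{Leveled Valuations.} To our knowledge, $\frac{k}{k+1}$ is the best earlier truthful or ordinal guarantee stated for additive leveled valuations. The tight example in~\cite{CC} concerns arbitrary balanced allocations, and the other impossibility results there use non-additive valuations. P\'apai~\cite{Pap} showed that on the domain of all strict leveled preferences, truthfulness, non-bossiness, neutrality and Pareto optimality together characterize serial dictatorships with quotas.

\textbf{Truthfulness.} Amanatidis et al.~\cite{ABCM} characterized truthful two-agent mechanisms on the full additive domain. Babaioff and Manaker Morag~\cite{BM} characterized truthful, non-bossy and neutral mechanisms for any number of agents, on domains that contain all lexicographic preferences. They asked for impossibility results with more than two agents that assume non-bossiness but not neutrality. Theorem~\ref{thm:lower} is such a result for leveled valuations. Babaioff and Frosh~\cite{BF} recently bounded truthful-in-expectation mechanisms on the full additive domain. None of these results settles our question, since a mechanism for leveled valuations need not extend to a larger domain.

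Our truthful mechanism combines two known ideas. One is to use different picking orders on separate sets of goods~\cite{ABCM,MX}. The other is to let the quotas grow geometrically, as Aziz, Li and Wu~\cite{ALW} did for chores.

\textbf{MMS.} Exact MMS allocations need not exist~\cite{KPW}; see~\cite{EG,FG} for recent impossibility bounds. With full information and no incentive constraints, $(1-\varepsilon)$-MMS allocations exist for all sufficiently large $n$~\cite{LLTWZ}. Ordinal guarantees have been studied for unrestricted additive goods~\cite{ABM} and chores~\cite{ALW,LSW}. Our analysis of picking sequences uses the standard comparison with ranks due to Bouveret and Lema\^itre~\cite{BL}.

\section{Models and Preliminaries}

\textbf{Model.} There are $n\ge2$ agents and a set $M$ of $m=kn+r$ goods, where $k\ge2$ and $0\le r<n$. We put $\ell=n-r$. A \emph{$k$-set} is a set of exactly $k$ goods. For $x\in\mathbb R^M$ we write $x(S)=\sum_{g\in S}x(g)$, and $\one_S$ is the indicator vector of $S$.

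\textbf{Valuation functions.} Each agent $i$ has an additive valuation $V_i$ that is \emph{leveled}: $|S|>|T|$ implies $V_i(S)>V_i(T)$.

\textbf{Fairness notions.} An allocation is a partition $B=(B_1,\dots,B_n)$ of $M$. The maximin share $\mu_i$ is the maximum of $\min_jV_i(B'_j)$ over all allocations $B'$.

\begin{definition}
An allocation $B$ is \emph{$\alpha$-MMS} if $V_i(B_i)\ge\alpha\mu_i$ for all $i$. It is \emph{EFX} if $V_i(B_i)\ge V_i(B_j\setminus\{g\})$ for all $i,j$ and all $g\in B_j$.
\end{definition}

By leveledness, an agent $i$ can violate EFX towards $j$ only if $|B_j|>|B_i|$.

\textbf{Mechanisms.} A mechanism $f$ maps each profile $V$ of additive leveled valuations to an allocation, in which agent $i$ receives $f_i(V)$. It \emph{guarantees} $\alpha$ if its output is always $\alpha$-MMS.

\begin{definition}
A mechanism $f$ is
\begin{itemize}
\item \emph{truthful} if always $V_i(f_i(V))\ge V_i(f_i(V_i',V_{-i}))$;
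\item \emph{non-bossy} if $f_i(V_i',V_{-i})=f_i(V)$ implies $f(V_i',V_{-i})=f(V)$;
\item \emph{ordinal} if $f(V)$ depends only on how each agent ranks the single goods.
\end{itemize}
\end{definition}

In our algorithms, ties between goods are broken by a fixed order.

\textbf{Normal form.} An additive leveled valuation is a small perturbation of a constant one.

\begin{lemma}\label{lem:normal}
An additive valuation $V$ is leveled if and only if $\sum_g|V(g)-c|<c$ for some $c>0$.
\end{lemma}

\begin{proof}
If such a $c$ exists and $|S|>|T|$, then $V(S)-V(T)\ge c-\sum_g|V(g)-c|>0$.

Conversely, let $V$ be leveled, let $t=\lceil m/2\rceil$, and let $c>0$ be the $t$-th largest value of a good. Then $\sum_g|V(g)-c|$ equals $c$, plus the sum of the $t-1$ largest values, minus the sum of the $t$ smallest values. By leveledness this is less than $c$.
\end{proof}

When we analyze a single agent, we rescale her valuation so that $V(g)=1+x(g)$ with $\|x\|_1<1$. We define her \emph{surplus} $P$, her \emph{deficit} $D$ and her shifted share $\nu$ by
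\[
P=\sum_g\max\{x(g),0\},\qquad D=\sum_g\max\{-x(g),0\},\qquad \nu=\mu-k .
\]
Thus $P+D<1$.

\begin{lemma}\label{lem:facts}
In this normal form, the following hold.
\begin{enumerate}
\item[(a)] There are $\ell$ disjoint $k$-sets $S$ with $x(S)\ge\nu$. If $r=0$, they partition $M$, and so $\nu\le(P-D)/n$.
\item[(b)] Every bundle of $k+1$ goods is worth more than $\mu$.
\item[(c)] Let $\beta=1-L/k$. A $k$-set $S$ satisfies $V(S)\ge\beta\mu$ if and only if $\beta\nu-x(S)\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
A partition with a bundle of fewer than $k$ goods has a smaller minimum value than any partition without one. So all bundles of an MMS partition have at least $k$ goods, and at least $n-r$ of them have exactly $k$. This gives (a) and, by leveledness, (b). Part (c) is a rearrangement of $k+x(S)\ge\beta(k+\nu)$.
\end{proof}

\section{Approximate MMS Guarantees of Truthful Mechanisms}

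In the serial dictatorship of~\cite{CC}, the agents act in a fixed order. Each of the first $\ell$ agents takes her $k$ best remaining goods, and each of the other $r$ takes her $k+1$ best. The following example shows that the analysis in~\cite{AKM} is tight, so any improvement needs a different mechanism.

\begin{example}
Let $m=kn$ with $n\ge k$, and let $0<\delta<1$. All agents value $k$ particular goods at $1-\delta/k$ each, and the other goods at $1$. The last agent is left with these $k$ goods, of total value $k-\delta$. Placing them in different bundles shows that $\mu\ge k-\delta/k$. As $\delta\to1$, the quotient of these two numbers tends to $\frac{k}{k+1}$.
\end{example}

\subsection{Non-Existence of Guarantees Above $1-\frac1{2k}$}

Fix a truthful mechanism $f$. The \emph{menu} $F_i(V_{-i})$ is the family of bundles that agent $i$ can obtain by some report when the others report $V_{-i}$. By truthfulness, she always receives a member of her menu that is best for her report.

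\begin{definition}
A good is \emph{forced} in a menu if it lies in every member of the menu. It is \emph{barred} if it lies in no member.
\end{definition}

\begin{theorem}\label{thm:structure}
Let $m=kn$, and let $f$ be a truthful non-bossy mechanism that always gives every agent exactly $k$ goods. Then some menu has both a forced good and a barred good.
\end{theorem}

\begin{proof}
For any $x\in\mathbb R^M$, the valuation $g\mapsto1+x(g)/(1+\|x\|_1)$ is leveled by Lemma~\ref{lem:normal}, and it orders the $k$-sets as $x$ does. We may therefore treat arbitrary vectors as reports. Call a report \emph{strict} if it gives different values to different $k$-sets.

For a $k$-set $S$ and a good $e$, let $x[S,e]$ be a strict report sufficiently close to $\one_S-(k+1)\one_{\{e\}}$. It has two properties.
\begin{itemize}
\item It prefers every $k$-set without $e$ to every $k$-set with $e$.
\item If $e\notin S$, then $S$ is its best $k$-set. If $e\in S$, then $S$ is its best $k$-set among those containing $e$.
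\end{itemize}

Fix any profile $V$ and let $B=f(V)$. A strict report of agent $j$ is \emph{anchored} if its best $k$-set is $B_j$. We use the following standard consequence of non-bossiness (compare~\cite{Sve}).
\begin{quote}
$(\ast)$ If the outcome at some profile is $B$, it remains $B$ when any agents switch to anchored reports.
\end{quote}
To see this, switch one agent $j$ at a time. Her menu contains $B_j$, so she still receives $B_j$, and by non-bossiness the outcome does not change.

\medskip
\textbf{Step 1: Agent 1 can give up a good that all others rank last.}
Choose anchored reports $x_{-1}$ for agents $2,\dots,n$. By $(\ast)$, $B_1\in F_1(x_{-1})$. If this menu is $\{B_1\}$, then the goods in $B_1$ are forced and all other goods are barred, so we are done. Otherwise, some $e\in B_1$ is missing from some member of $F_1(x_{-1})$.

For $j\ne1$, let $z_j=x[B_j,e]$. These reports are anchored, since $e\notin B_j$. Hence $f(V_1,z_{-1})=B$, and $B_1\in F_1(z_{-1})$.

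We claim that $F_1(z_{-1})$ also has a member without $e$. Suppose not, and let $w=x[B_1,e]$. Then $f_1(w,z_{-1})=B_1$, so $f(w,z_{-1})=B$ by non-bossiness. By $(\ast)$, also $f(w,x_{-1})=B$. But $F_1(x_{-1})$ has a member without $e$, which $w$ prefers to $B_1$. This contradicts truthfulness.

\medskip
\textbf{Step 2: Two reports that disagree on only one exchange.}
Choose $y\in\mathbb R^M$ with entries that are linearly independent over $\mathbb Q$. Among the members of $F_1(z_{-1})$, let $S$ be the $y$-best one that contains $e$, and let $T$ be the $y$-best one that does not. Put $\tau=y(S)-y(T)$.

Choose $\eta>0$ so small that $\tau$ is the only number in $[\tau-\eta,\tau+\eta]$ of the form $y(S')-y(T')$ with $k$-sets $S',T'$. Define
\[
y^-=y-(\tau-\eta)\one_{\{e\}},\qquad y^+=y-(\tau+\eta)\one_{\{e\}} .
\]
Both reports are strict, by linear independence and the choice of $\eta$. Against $z_{-1}$, agent 1 receives $S$ when she reports $y^-$, and $T$ when she reports $y^+$. Moreover, for all $k$-sets $S',T'$,
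\begin{equation}\label{eq:cross}
y^-(S')>y^-(T')\ \text{ and }\ y^+(S')<y^+(T')\quad\Longrightarrow\quad T'\setminus S'=T\setminus S .
\end{equation}
Indeed, $y^+$ arises from $y^-$ by lowering only the value of $e$. So the premise implies that $e\in S'\setminus T'$ and $\tau-\eta<y(S')-y(T')<\tau+\eta$. Hence $y(S')-y(T')=\tau$, and linear independence gives $\one_{S'}-\one_{T'}=\one_S-\one_T$.

Since $|S|=|T|$ and $S\ne T$, we can fix a good $h\in T\setminus S$.

\medskip
\textbf{Step 3: The agent who receives $e$ cannot obtain $h$.}
At $(y^+,z_{-1})$, some agent $j\ne1$ receives $e$. From now on, every agent $i\notin\{1,j\}$ reports $z_i$. Let $G^-$ and $G^+$ be the menus of $j$ when agent 1 reports $y^-$ and $y^+$, respectively.

The report $z_j$ prefers every set without $e$, and yet it receives $e$ from $G^+$. So $e$ is forced in $G^+$. At $(y^-,z_{-1})$, agent 1 holds $e$. So $G^-$ has a member without $e$.

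Suppose that some $U\in G^+$ contains $h$, and let agent $j$ report $x[U,e]$. Against $y^+$ she receives $U$, which contains $e$. Against $y^-$ she receives a set without $e$. Thus the switch of agent 1 from $y^-$ to $y^+$ changes the outcome. By non-bossiness it changes the bundle of agent 1, say from $S'$ to $T'\ne S'$.

Truthfulness and strictness give $y^-(S')>y^-(T')$ and $y^+(S')<y^+(T')$. By~\eqref{eq:cross}, $h\in T'$. So when agent 1 reports $y^+$, both she and agent $j$ receive $h$, which is impossible. Hence $h$ is barred in $G^+$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n,k\ge2$ and $m=kn$. No truthful non-bossy mechanism guarantees more than $1-\frac1{2k}$ under additive leveled valuations. For $n=2$, no truthful mechanism does.
\end{theorem}

\begin{proof}
Let $f$ be truthful with a guarantee $\alpha>1-\frac1{2k}$. An agent who reports value $1$ for every good receives at least $\alpha k>k-1$ goods. Her menu therefore always contains a bundle of at least $k$ goods. By truthfulness and leveledness, she receives at least $k$ goods whatever she reports. Since $m=kn$, every agent always receives exactly $k$ goods. If $n=2$, either bundle determines the other, so $f$ is automatically non-bossy.

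By Theorem~\ref{thm:structure}, there are an agent and reports of the others for which her menu has a forced good $e$ and a barred good $h$. For $0<\delta<\frac12$, let her value $e$ at $1-\delta$, $h$ at $1+\delta$, and every other good at $1$. This valuation is leveled by Lemma~\ref{lem:normal}.

As $k\ge2$, she can partition $M$ into $k$-sets with $e$ and $h$ in the same set, so $\mu=k$. But every member of her menu is worth $k-\delta$. Hence $\alpha\le1-\delta/k$ for all $\delta<\frac12$, a contradiction.
\end{proof}

\subsection{Existence of EFX and $\left(1-\frac1{2k}\right)$-MMS}

\textbf{Description of the algorithm.} A forced good cannot be avoided altogether, but we can limit each agent to one. We split the goods into $n$ blocks and rotate the picking order from block to block. Each agent is last in one block, where she receives a single good. In every other block she can reject a fixed fraction of what is offered to her.

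Let $q\ge2$ be an integer with $q^{n-1}\ge k$. Put $t_0=0$, and for $p=1,\dots,n$ put
\[
t_p=\min\{k,q^{p-1}\},\qquad a_p=t_p-t_{p-1}.
\]
Then $a_1=1$ and $t_n=k$. For $p\ge2$ we have $t_p\le qt_{p-1}$, and hence $a_p\le(1-1/q)\,t_p$.

\begin{algo}[Rotating blocks]\label{alg:blocks}\leavevmode
\begin{enumerate}
\item If $r\ge1$, run the serial dictatorship of~\cite{CC} and stop.
\item If $r=0$, split $M$ into fixed blocks $M_1,\dots,M_n$ of $k$ goods each.
\item In each block $M_b$, for $p=n,n-1,\dots,1$, the agent $i\equiv b+p\pmod n$ takes her $a_p$ best goods among the $t_p$ goods left in that block.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:blocks}
Under additive leveled valuations, Algorithm~\ref{alg:blocks} is truthful, non-bossy, ordinal and EFX. If $r\ge1$, it guarantees $1-\frac1{2k}$. If $r=0$, it guarantees
\[
1-\max\left\{\frac1{2k},\ \Bigl(1-\frac1q\Bigr)\frac{n-1}{m-1}\right\}.
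\]
In particular, a suitable $q$ gives $1-\frac1{2k}$ whenever $n=2$ or $n\ge1+\log_2k$.
\end{theorem}

\begin{proof}
\textbf{Case 1: $r\ge1$.} The serial dictatorship is truthful, non-bossy, ordinal and EFX~\cite{CC}. By Lemma~\ref{lem:facts}(b), we only need to consider an agent whose bundle $S$ has $k$ goods. If $\ell=1$, she takes her best $k$-set, which is worth at least $\mu$.

If $\ell\ge2$, Lemma~\ref{lem:facts}(a) gives $\nu\le P/2$. She takes the best $k$ out of at least $k+r(k+1)>2k$ goods, so $x(S)\ge-D/2$. With $\beta=1-\frac1{2k}$ we get $\beta\nu-x(S)\le(P+D)/2<\frac12$, and Lemma~\ref{lem:facts}(c) applies.

\medskip
\textbf{Case 2: $r=0$.} Each agent occupies each position $p$ in exactly one block. She therefore receives $\sum_pa_p=k$ goods, and the allocation is EFX. She picks only once in each block, so her report does not affect the goods offered to her in any block. By additivity, the mechanism is truthful. Her bundle determines all her picks, so it is non-bossy. It is ordinal by construction.

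Put $\lambda=1-1/q$ and
\[
L=\max\Bigl\{\frac12,\ \frac{\lambda k(n-1)}{m-1}\Bigr\},\qquad
\beta=1-\frac Lk,\qquad
\gamma=\frac{L(k-1)}{k(n-1)} .
\]
The claimed guarantee is $\beta$. We have
\[
L+\gamma=\frac{L(m-1)}{k(n-1)}=\max\Bigl\{\frac{m-1}{2k(n-1)},\ \lambda\Bigr\},
\]
so $\lambda\le L+\gamma\le1$. Also, $\beta=(1-L-\gamma)+n\gamma$.

Fix an agent with bundle $S$. Let $e$ be the good that she receives in position $1$, and put $u=\max\{-x(e),0\}$ and $w=D-u$. In position $p\ge2$ she takes the best $a_p$ of $t_p$ goods. Their total $x$-value is at least $a_p/t_p$ times that of all $t_p$ goods, and hence at least $-\lambda$ times her deficit on that block. Therefore
\[
x(S)\ge-u-\lambda w .
\]

The bundle containing $e$ in her MMS partition shows that $\nu\le P-u$. Lemma~\ref{lem:facts}(a) gives $n\nu\le P-u-w$. Combining these bounds with the nonnegative weights $1-L-\gamma$ and $\gamma$ yields
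\[
\beta\nu\le(1-L)(P-u)-\gamma w .
\]
Since $1-L\le L$ and $\lambda-\gamma\le L$, we obtain
\[
\beta\nu-x(S)\le(1-L)P+Lu+(\lambda-\gamma)w\le L(P+u+w)<L .
\]
Lemma~\ref{lem:facts}(c) now gives the guarantee.

\medskip
Finally, if $n\ge1+\log_2k$, take $q=2$ and note that $\frac{n-1}{2(kn-1)}\le\frac1{2k}$. If $n=2$, take $q=k$ and note that $\frac{k-1}{k(2k-1)}\le\frac1{2k}$.
\end{proof}

\begin{corollary}\label{cor:exact}
\leavevmode
\begin{enumerate}
\item[(a)] Let $m=kn$, with $n=2$ or $n\ge1+\log_2k$. The best guarantee of a truthful non-bossy mechanism is exactly $1-\frac1{2k}$.
\item[(b)] Let $2\le k\le8$. The best guarantee that truthful mechanisms, bossy or not, can give for all $n$ and $m$ with $\lfloor m/n\rfloor=k$ is exactly $1-\frac1{2k}$.
\end{enumerate}
Both guarantees can be attained together with EFX.
\end{corollary}

\begin{proof}
Part (a) combines Theorems~\ref{thm:lower} and~\ref{thm:blocks}. In (b), the impossibility is the case $n=2$ of Theorem~\ref{thm:lower}. The last sentence of Theorem~\ref{thm:blocks} covers all cases except $n=3$ and $5\le k\le8$. There we take $q=3$, and $\frac4{9k-3}\le\frac1{2k}$.
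\end{proof}

\begin{remark}
The serial dictatorship is also neutral and Pareto optimal on strict preferences~\cite{CC}. For $r=0$, Algorithm~\ref{alg:blocks} gives up both properties.
\end{remark}

\section{Approximate MMS Guarantees of Ordinal Mechanisms}

We now drop truthfulness and keep only the restriction to rankings. In this section $k\ge3$, except in the final remark.

\subsection{Non-Existence of Guarantees Above $1-\frac1{4k}$}

\begin{theorem}\label{thm:ordlower}
Let $n\ge2$, $k\ge3$ and $m=kn$. No ordinal mechanism guarantees more than $1-\frac1{4k}$ under additive leveled valuations.
\end{theorem}

\begin{proof}
Let all agents have the strict ranking $g_1\succ\dots\succ g_m$, and let $B$ be the output of an ordinal mechanism with guarantee $\alpha$. Then $B$ is $\alpha$-MMS for all leveled valuations with this ranking. By Lemma~\ref{lem:normal} and continuity, the same holds for every valuation $1+x$ with $x(g_1)\ge\dots\ge x(g_m)$ and $\|x\|_1\le1$. Below, all entries of $x$ that we do not mention are zero.

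If some agent has fewer than $k$ goods, then $x=0$ gives $\alpha\le1-\frac1k$. So assume that everyone has $k$ goods. Let agent $i$ hold $g_{m-1}$, and let agent $j$ hold $g_m$.

\textbf{Case 1: $i=j$.} Put $x(g_{m-1})=x(g_m)=-\frac12$. Separating these goods gives $\mu\ge k-\frac12$, while $B_j$ is worth $k-1$. So $\alpha\le1-\frac1{2k-1}$.

\textbf{Case 2: $g_1\notin B_j$.} Put $x(g_1)=\frac12$ and $x(g_m)=-\frac12$. Bundling these goods together gives $\mu=k$, while $B_j$ is worth $k-\frac12$. So $\alpha\le1-\frac1{2k}$.

\textbf{Case 3: $i\ne j$ and $g_1\in B_j$.} Put $x(g_1)=\frac12$ and $x(g_{m-1})=x(g_m)=-\frac14$. As $k\ge3$, these three goods fit into one $k$-set, so $\mu=k$. But $B_i$ is worth $k-\frac14$, so $\alpha\le1-\frac1{4k}$.
\end{proof}

\subsection{Existence of EFX and $\left(1-\frac1{4k}\right)$-MMS}

\textbf{Description of the algorithm.} In each turn, one agent takes her best remaining good. When $r=0$, the agent who must take the last good is compensated with the first $k-1$ turns.

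\begin{algo}[Compensated round robin]\label{alg:ord}\leavevmode
\begin{enumerate}
\item If $r=0$, agent 1 takes the first $k-1$ turns. Agents $2,\dots,n$ then take turns cyclically for $k$ rounds. Agent 1 receives the last good.
\item If $r\ge1$, agents $1,\dots,\ell$ take turns cyclically for $k$ rounds. The remaining goods are dealt out by index to the other $r$ agents, $k+1$ to each.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:ord}
Let $k\ge3$, and let $n\ge4$ or $r\ge1$. Under additive leveled valuations, Algorithm~\ref{alg:ord} is ordinal and EFX, and it guarantees $1-\frac1{4k}$.
\end{theorem}

\begin{proof}
The algorithm is ordinal by construction. If $r=0$, all bundles have the same size. If $r\ge1$, an agent with $k$ goods weakly prefers each of them to each good in a bundle of size $k+1$. So the allocation is EFX in both cases.

By Lemma~\ref{lem:facts}(b), it suffices to consider an agent whose bundle $S$ has $k$ goods. Sort her values as $x_1\ge\dots\ge x_m$, and put $d_t=\max\{-x_t,0\}$, which is nondecreasing in $t$. A good that she takes in turn $t$ has $x$-value at least $x_t$. With $\beta=1-\frac1{4k}$, we must show that $\beta\nu-x(S)\le\frac14$.

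\medskip
\textbf{Case 1: $r=0$ and $n\ge4$.} Agent 1 has $x(S)\ge x_1+\dots+x_{k-1}+x_m$. No $k$-set containing her worst good is better, so she receives her full maximin share.

Consider any other agent, and put $u=d_{m-1}$ and $w=d_1+\dots+d_{m-2}$. Her last turn is at most $m-1$, so it contributes a deficit of at most $u$. Each of her earlier turns $t$ contributes at most the average of $d_t,\dots,d_{t+n-2}$. These index ranges are disjoint, and they lie in $\{1,\dots,m-2\}$. Hence
\[
x(S)\ge-u-\frac w{n-1}.
\]

Let $E=P-2u$. Since $D\ge w+2u$, we have $E+4u+w<1$ and $\nu\le(E-w)/n$. We claim that
\begin{equation}\label{eq:nu}
\beta\nu\le\frac E4-\frac w{3n}.
\end{equation}
If $E\ge0$, this follows from $\nu\le(E-w)/n$, $n\ge4$ and $\frac13\le\beta\le1$.

If $E<0$, consider the one or two bundles of her MMS partition that contain her two worst goods. Their total $x$-value is at most $E$, so $\nu\le E/2<0$. Since $\beta\ge\frac56$,
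\[
\beta\nu\le\frac\nu2+\frac\nu3\le\frac E4+\frac{E-w}{3n},
\]
which again gives~\eqref{eq:nu}.

For $n\ge4$ we have $\frac1{n-1}-\frac1{3n}\le\frac14$. Therefore $\beta\nu-x(S)\le(E+4u+w)/4<\frac14$.

\medskip
\textbf{Case 2: $r\ge1$.} If $\ell=1$, the agent takes her best $k$-set. So let $\ell\ge2$, and put
\[
P'=\sum_{t=\ell}^{k\ell}\max\{x_t,0\},\qquad D'=\sum_{t=1}^{k\ell}d_t,\qquad c=d_{k\ell}.
\]
There are $r(k+1)\ge4$ indices after $k\ell$, and each has $d_t\ge c$. Hence $P+D'+4c<1$. The agent has $x(S)\ge x_\ell+x_{2\ell}+\dots+x_{k\ell}$, and so
\[
\ell\,x(S)\ge\sum_{t=\ell}^{k\ell}x_t+(\ell-1)x_{k\ell}\ge P'-D'-\ell c .
\]

Now take the $\ell$ disjoint sets of Lemma~\ref{lem:facts}(a). One of them avoids her $\ell-1$ best goods, so $\nu\le x_\ell+\dots+x_{\ell+k-1}\le P'$. Summing over all of them gives $\ell\nu\le x_1+\dots+x_{k\ell}\le P-D'$.

Let $\theta=\min\{\beta,1-1/\ell\}$, so that $0\le\beta-\theta\le1/\ell$. Then $\beta\nu\le P'/\ell+\theta(P-D')/\ell$, and therefore
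\[
\beta\nu-x(S)\le\frac\theta\ell\,P+\frac{1-\theta}\ell\,D'+c .
\]
Here $\theta/\ell\le(\ell-1)/\ell^2\le\frac14$ and $(1-\theta)/\ell=\max\{\frac1{4k},\frac1\ell\}/\ell\le\frac14$. So the right-hand side is at most $(P+D'+4c)/4<\frac14$.
\end{proof}

\begin{remark}
The condition $n\ge4$ cannot be lowered to $n\ge3$. Let $n=3$, $k\ge4$ and $m=3k$, and take $B$ as in the proof of Theorem~\ref{thm:ordlower}, with $k$ goods per agent. If some agent holds none of $g_1,g_2,g_3$, then $x=\frac13$ on these goods gives $\alpha\le1-\frac1{3k+1}$. Otherwise the holder of $g_m$ has exactly one of them. Then $x=\frac16$ on these goods and $x(g_m)=-\frac12$ give $\alpha\le1-\frac1{3k}$. Both bounds are below $1-\frac1{4k}$.
\end{remark}

\begin{remark}
For $k=2$, the folklore pairing of ranks gives exact MMS. Give agent $t\le\ell$ the turns $t$ and $2\ell+1-t$, and give three of the remaining goods to each other agent. At least $\ell-t+1$ of the pairs in Lemma~\ref{lem:facts}(a) avoid her $t-1$ best goods. One of these pairs contains a good of rank at least $2\ell+1-t$, so $\nu\le x_t+x_{2\ell+1-t}$. Thus, for $m=2n$, the loss of $\frac14$ in Theorem~\ref{thm:lower} is due entirely to truthfulness and non-bossiness.
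\end{remark}

\section{Conclusion and Discussion}

For $m=kn$, $k\ge3$ and $n\ge\max\{4,1+\log_2k\}$, we determined the exact limit of two ways of improving on~\cite{AKM} while keeping EFX. Truthful non-bossy mechanisms can reduce the loss from $\frac1{k+1}$ to $\frac1{2k}$, and ordinal mechanisms can reduce it to $\frac1{4k}$. Neither can do better.

Our results have three limitations. First, for $n\ge3$ the proof of Theorem~\ref{thm:lower} needs non-bossiness, and we do not know whether a bossy truthful mechanism can beat $1-\frac1{2k}$. Second, for $m=kn$ with $n\ge3$ and $k>2^{n-1}$, our theorems in general locate the optimal loss of truthful non-bossy mechanisms only within a factor of two. Third, our impossibility results concern $m=kn$. They bound every guarantee stated in terms of $k$ and $n$, but they do not determine the optimum for a given remainder $r\ge1$.

\end{document}
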